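# A Direct Convergence Proof for the Combination Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The combination projection method (CPM) of He and Dong solves a finite system of convex inequalities $c_i(x)\le 0$ in a real Hilbert space. Their main theorem states that the iterates converge weakly to a solution if the system is solvable, the $c_i$ are uniformly continuous on bounded sets, and the weights are bounded away from zero. We prove this theorem from completeness and the Pythagorean inequality for projections. The limit is constructed first and weak convergence is then checked from its definition, without weak compactness, weak lower semicontinuity, Opial's lemma or subsequences. The argument also covers their subgradient variant. Under the same solvability and weight assumptions, one further estimate shows that this variant converges weakly for all continuous convex $c_i$, even if their subgradients are unbounded on bounded sets.

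**Keywords:** convex feasibility problem; combination projection method; Fejér monotone sequence; weak convergence

**MSC:** 47J25; 90C25

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, and $P_Dx$ is the point nearest to $x$ in a nonempty closed convex set $D\subset\mathcal H$. Given convex functions $c_1,\dots,c_m:\mathcal H\to\mathbb R$, the convex feasibility problem (CFP) asks for a point

$$x^*\in C:=\{x\in\mathcal H\mid c_i(x)\le 0,\ i=1,\dots,m\}.\tag{1}$$

The successive projection methods of von Neumann [1] and Bregman [2] visit the constraint sets in turn. Polyak [3] replaced exact projections by projections onto half-spaces defined by subgradients. For linear inequalities, Yang and Murty [4] projected onto a single surrogate constraint, formed by combining the violated ones. He and Dong [5] used such combinations for convex inequalities in their *combination projection method* (CPM) and its subgradient variant, the *combination relaxation projection method* (CRPM).

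The convergence proofs in [5] follow the standard scheme for projection algorithms [6,7], which is also the simplest earlier route to these theorems that we know. One first shows that the distances to feasible points do not increase and that the constraint violations vanish in the limit. Three further results then give weak convergence:

- weak sequential compactness of balls supplies weak cluster points;
- weak lower semicontinuity of the $c_i$ places these points in $C$;
- Opial's lemma [8] shows that they coincide (see [9] for a recent account and proof).

The purpose of this paper is to prove the main theorem of [5], under its original hypotheses, without any of the three. We show that the strong limit $x^*$ of $P_Cx^k$ is asymptotically at least as close to the iterates $x^k$ as any other point of $\mathcal H$. Expanding a square turns this into weak convergence. The whole proof consists of Lemma 1 and the two estimates in the proof of Theorem 1.

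The simplification lies in the complete argument. If the three results above are quoted without proof, the usual ending is already short on the page. Here they are all replaced by one short computation, and only the projection theorem is quoted.

The individual ingredients are known. Estimates (6) and (7) below are condensed from [5]. The strong convergence of $P_Cx^k$ is classical ([6], Theorem 2.16), as is that of projections onto decreasing convex sets (see the exercises of [10], Chapter 5). The point $x^*$ is the asymptotic center of Edelstein [11]. The property of $x^*$ that we verify is a form of Lim's $\Delta$-convergence [12], which is known to agree with weak convergence in Hilbert space. The statement of Lemma 1 also follows from the standard theory. Our contribution is its direct proof through the chain (5), which we have not seen elsewhere, and the extension in Section 4.

## 2. Preliminaries

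We write $x^k\rightharpoonup x$ if $\langle x^k-x,v\rangle\to0$ for every $v\in\mathcal H$.

The projection theorem states that, for a nonempty closed convex set $D$, the point $P_Dx$ exists, is unique, and satisfies $\langle x-P_Dx,\,w-P_Dx\rangle\le0$ for all $w\in D$. Expanding $\|x-w\|^2$ gives the Pythagorean inequality

$$\|P_Dx-w\|^2\le\|x-w\|^2-\|x-P_Dx\|^2,\qquad x\in\mathcal H,\ w\in D.\tag{2}$$

A sequence $\{x^k\}$ is *Fejér monotone* with respect to a nonempty set $C$ if $\|x^{k+1}-z\|\le\|x^k-z\|$ for all $z\in C$ and $k\ge0$. Such a sequence is bounded.

**Lemma 1.** *Let $\{x^k\}$ be Fejér monotone with respect to a nonempty closed convex set $C$. Suppose that $x^k\in F_k$ for all $k$, where $F_0\supset F_1\supset\cdots$ are closed convex sets with $\bigcap_kF_k\subset C$. Then $P_Cx^k$ converges strongly to some $x^*\in C$, and $x^k\rightharpoonup x^*$.*

**Proof.** Fix $y\in\mathcal H$, and put $z^k=P_Cx^k$ and $y^k=P_{F_k}y$. For $l\ge k$ we have $z^k\in C$ and $y^l\in F_k$, so (2) and Fejér monotonicity give

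$$\|z^l-z^k\|^2\le\|x^l-z^k\|^2-\|x^l-z^l\|^2\le\|x^k-z^k\|^2-\|x^l-z^l\|^2,\tag{3}$$

$$\|y^k-y^l\|^2\le\|y-y^l\|^2-\|y-y^k\|^2.\tag{4}$$

Thus $\|x^k-z^k\|$ is nonincreasing, while $\|y-y^k\|$ is nondecreasing and at most $\sup_j\|y-x^j\|$. Both have finite limits, so $\{z^k\}$ and $\{y^k\}$ are Cauchy by (3) and (4). Denote their limits by $x^*\in C$ and $y^*\in\bigcap_kF_k\subset C$.

Now $\|x^k-z^k\|\le\|x^k-y^*\|$ because $y^*\in C$, and $\|x^k-y^k\|\le\|x^k-y\|$ by (2) because $x^k\in F_k$. Hence

$$\begin{aligned}\|x^k-x^*\|&=\|x^k-z^k\|+o(1)\le\|x^k-y^*\|+o(1)\\&=\|x^k-y^k\|+o(1)\le\|x^k-y\|+o(1).\end{aligned}\tag{5}$$

Since $x^*$ does not depend on $y$, we may take $y=x^*\pm tv$ with $v\in\mathcal H$ and $t>0$. The terms of (5) are bounded, so squaring and expanding yields

$$\limsup_{k\to\infty}|\langle x^k-x^*,v\rangle|\le\frac t2\|v\|^2.$$

Letting $t\to0$ proves that $x^k\rightharpoonup x^*$. $\square$

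For the CRPM we also need the subdifferential of a convex function $c:\mathcal H\to\mathbb R$,

$$\partial c(x)=\{\xi\in\mathcal H\mid c(x)+\langle\xi,w-x\rangle\le c(w)\text{ for all }w\in\mathcal H\}.$$

Its elements are called subgradients, and $c$ is subdifferentiable if $\partial c(x)\neq\emptyset$ for every $x$.

## 3. Convergence of the CPM for Convex Feasibility Problems

We now turn to the CFP (1). Put $f=\max_{1\le i\le m}c_i$, so that $C=\{x\mid f(x)\le0\}$.

**Algorithm 1 (CPM [5]).**

- **Step 1:** Take any $x^0\in\mathcal H$ and let $k=0$.
- **Step 2:** Let $I_k=\{i\mid c_i(x^k)>0\}$, and stop if $I_k=\emptyset$. Otherwise, pick positive weights $\beta_i^{(k)}$, $i\in I_k$, with sum $1$, and define
$$g_k=\sum_{i\in I_k}\beta_i^{(k)}c_i,\qquad H_k=\{x\mid g_k(x)\le0\}.$$
- **Step 3:** Put $x^{k+1}=P_{H_k}x^k$, increase $k$ by one, and go to Step 2.

**Remark 1.** If the algorithm stops, its last iterate lies in $C$, and we continue the sequence as a constant. The proofs therefore need only treat runs with $f(x^k)>0$ for all $k$. Write

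$$\beta^*=\inf\{\beta_i^{(k)}\mid i\in I_k,\ k\ge0\}.$$

Every term of $g_k(x^k)$ is positive, and $I_k$ contains an index attaining $f(x^k)$. Hence $g_k(x^k)\ge\beta^*f(x^k)$.

The following is Theorem 1 of [5], with the limit identified.

**Theorem 1.** *Let $c_1,\dots,c_m$ be convex and uniformly continuous on bounded sets, and suppose that $C\ne\emptyset$ and $\beta^*>0$. Then the iterates of Algorithm 1 converge weakly to a point of $C$, namely the strong limit of $P_Cx^k$.*

**Proof.** The sets $C\subset H_k$ are closed and convex, so (2) gives

$$\|x^{k+1}-x^k\|^2\le\|x^k-z\|^2-\|x^{k+1}-z\|^2,\qquad z\in C.\tag{6}$$

Thus $\{x^k\}$ is Fejér monotone, hence bounded, and $\|x^{k+1}-x^k\|\to0$. Since $g_k(x^{k+1})\le0$, Remark 1 and uniform continuity give

$$0<\beta^*f(x^k)\le g_k(x^k)-g_k(x^{k+1})\le\max_{1\le i\le m}|c_i(x^k)-c_i(x^{k+1})|\to0.\tag{7}$$

The closed convex sets $F_k=\{x\mid f(x)\le\sup_{l\ge k}f(x^l)\}$ therefore decrease to $C$, and $x^k\in F_k$. Lemma 1 applies. $\square$

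The second method of [5] linearizes $g_k$ before projecting.

**Algorithm 2 (CRPM [5]).**

- **Step 1:** Take any $x^0\in\mathcal H$ and let $k=0$.
- **Step 2:** Apply the stopping test and form $g_k$ as in Algorithm 1. Pick $\xi_k^i\in\partial c_i(x^k)$ for $i\in I_k$, and define
$$\xi_k=\sum_{i\in I_k}\beta_i^{(k)}\xi_k^i,\qquad h_k(x)=g_k(x^k)+\langle\xi_k,x-x^k\rangle,\qquad H_k^R=\{x\mid h_k(x)\le0\}.$$
- **Step 3:** Put $x^{k+1}=P_{H_k^R}x^k$, increase $k$ by one, and go to Step 2.

Remark 1 applies here too, and the same argument gives Theorem 2 of [5].

**Theorem 2.** *Let $c_1,\dots,c_m$ be convex, lower semicontinuous and subdifferentiable, with subgradients bounded on bounded sets. Suppose that $C\ne\emptyset$ and $\beta^*>0$. Then the iterates of Algorithm 2 converge weakly to a point of $C$.*

**Proof.** The definition of a subgradient gives $h_k\le g_k\le f$. Hence $C\subset H_k^R$ and (6) holds. Since $h_k(x^{k+1})\le0$,

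$$0<\beta^*f(x^k)\le h_k(x^k)-h_k(x^{k+1})\le\|\xi_k\|\,\|x^k-x^{k+1}\|.\tag{8}$$

The sequence $\{\xi_k\}$ is bounded, so $f(x^k)\to0$. Apply Lemma 1 with the same sets $F_k$ as before. $\square$

**Remark 2.** In this paper, the condition $\beta^*>0$ is used only to obtain $g_k(x^k)\ge\gamma f(x^k)$ with a fixed $\gamma>0$. The weights $\beta_i^{(k)}=c_i(x^k)/\sum_{j\in I_k}c_j(x^k)$, tested numerically in [5], satisfy this with $\gamma=1/m$, since the largest violation receives weight at least $1/m$. Theorems 1–3 therefore hold for these weights without any assumption on $\beta^*$.

## 4. The CRPM without Bounded Subgradients

This section is not needed for Theorems 1 and 2. In infinite dimensions, a continuous convex function can have unbounded subgradients on a bounded set. The usual analysis of subgradient projections excludes this case (see [13], Lemma 5.1), and the demiclosedness property on which it relies can then fail [14]. Nevertheless, the restriction can be removed from Theorem 2. We adapt Raik's observation that a sequence which is Fejér monotone with respect to a ball has finite length (see [7], Proposition 5.10).

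A real-valued lower semicontinuous convex function on $\mathcal H$ is continuous and subdifferentiable [7], so the next result contains Theorem 2. We also use the local boundedness of subgradients of a continuous convex function $c$. Indeed, if $|c|\le M$ on a ball of radius $2\rho$, then the definition of $\partial c$ bounds the subgradients by $2M/\rho$ on the concentric ball of radius $\rho$.

**Theorem 3.** *Let $c_1,\dots,c_m$ be convex and continuous, and suppose that $C\ne\emptyset$ and $\beta^*>0$. Then the iterates of Algorithm 2 converge weakly to a point of $C$.*

**Proof.** The inequalities $h_k\le f$, (6) and (8) remain valid. Fix $z\in C$. Since $h_k(z)\le0<h_k(x^k)$, we have $\xi_k\ne0$. Put $e_k=\xi_k/\|\xi_k\|$ and $s_k=h_k(x^k)/\|\xi_k\|$. Then

$$x^{k+1}=x^k-s_ke_k,\qquad\langle e_k,x^k-z\rangle\ge s_k.$$

Fix $\varepsilon>0$, and let $L_\varepsilon=\{x\mid f(x)\le\varepsilon\}$ and $J=\{k\mid x^k\notin L_\varepsilon\}$. By continuity, $f\le\beta^*\varepsilon$ on a closed ball of some radius $r>0$ about $z$. For $k\in J$, this gives

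$$h_k(z+re_k)\le\beta^*\varepsilon\le h_k(x^k),$$

and so $\langle e_k,x^k-z\rangle\ge r$. Consequently,

$$\|x^k-z\|^2-\|x^{k+1}-z\|^2=s_k\big(2\langle e_k,x^k-z\rangle-s_k\big)\ge rs_k,\qquad k\in J.$$

The left side is nonnegative for every $k$, so telescoping gives $\sum_{k\in J}s_k<\infty$.

Suppose that $J$ contained all large $k$. Then $\{x^k\}$ would converge strongly, and $\{\xi_k\}$ would be bounded by local boundedness of subgradients. By (8), $f(x^k)\to0$, contradicting the definition of $J$. Hence each $k$ has a first index $l\ge k$ outside $J$, and

$$\operatorname{dist}(x^k,L_\varepsilon)\le\|x^k-x^l\|\le\delta_k:=\sum_{j\in J,\ j\ge k}s_j,\qquad\delta_k\downarrow0.$$

Let $F_k$ be the closed convex hull of $\{x^j\mid j\ge k\}$. The function $\operatorname{dist}(\cdot,L_\varepsilon)$ is continuous and convex, so it is at most $\delta_k$ on $F_k$. Thus $\bigcap_kF_k\subset L_\varepsilon$. As $\varepsilon$ was arbitrary, $\bigcap_kF_k\subset C$, and Lemma 1 applies. $\square$

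## 5. Conclusions

Under the hypotheses of [5], weak convergence of the CPM follows from one inequality for projections, applied to the sets $H_k$, to the solution set, and to the level sets of the largest violation. No weak cluster points are needed. For a solvable system and weights bounded away from zero, the same approach proves weak convergence of the CRPM with arbitrary continuous convex constraints. We have not determined whether continuity alone also suffices for the CPM.

## References

1. von Neumann, J. *Functional Operators, Volume II: The Geometry of Orthogonal Spaces*; Princeton University Press: Princeton, NJ, USA, 1950.
2. Bregman, L.M. The method of successive projections for finding a common point of convex sets. *Sov. Math. Dokl.* **1965**, *6*, 688–692.
3. Polyak, B.T. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* **1969**, *9*, 14–29.
4. Yang, K.; Murty, K.G. New iterative methods for linear inequalities. *J. Optim. Theory Appl.* **1992**, *72*, 163–185.
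5. He, S.; Dong, Q.-L. The combination projection method for solving convex feasibility problems. *Mathematics* **2018**, *6*, 249.
6. Bauschke, H.H.; Borwein, J.M. On projection algorithms for solving convex feasibility problems. *SIAM Rev.* **1996**, *38*, 367–426.
7. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
8. Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Am. Math. Soc.* **1967**, *73*, 591–597.
9. Arakcheev, A.; Bauschke, H.H. On Opial's lemma. *arXiv* **2025**, arXiv:2503.22004.
10. Brezis, H. *Functional Analysis, Sobolev Spaces and Partial Differential Equations*; Springer: New York, NY, USA, 2011.
11. Edelstein, M. The construction of an asymptotic center with a fixed-point property. *Bull. Am. Math. Soc.* **1972**, *78*, 206–208.
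12. Lim, T.-C. Remarks on some fixed point theorems. *Proc. Am. Math. Soc.* **1976**, *60*, 179–182.
13. Bauschke, H.H.; Wang, C.; Wang, X.; Xu, J. On subgradient projectors. *arXiv* **2014**, arXiv:1403.7135.
14. Bauschke, H.H.; Chen, J.; Wang, X. A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. *arXiv* **2012**, arXiv:1211.1639.
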